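# A Sharp Threshold for Hidden Paralogy in Single-Copy Genes under Gene Duplication and Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Species trees are often estimated from gene families with exactly one copy in every species, in the hope of excluding paralogs. We study this filter under the birth-death model of gene duplication and loss (GDL), assuming one copy at the root, true gene trees and no incomplete lineage sorting. Let $p$ be the largest probability that a copy at a speciation leaves no descendant in a given species below it. If $p\le 1/2$, every branch of the species tree occurs in a single-copy gene tree with probability above $1/3$, however many species there are and however short the branches. If, in addition, no edge has a higher duplication rate than loss rate, this probability exceeds $0.84$ and the species tree is the most probable single-copy gene tree. The threshold for branch support is *sharp*: for any constant positive rates and tree height giving $p>1/2$, there are species trees on which single-copy gene trees miss almost every branch, although almost all unfiltered families agree with the species tree. ASTRAL is statistically consistent on both sides of the threshold. Unpartitioned maximum likelihood on concatenated, slowly evolving single-copy genes can be inconsistent at any positive duplication and loss rates.

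**Keywords:** Species trees · gene duplication and loss · hidden paralogy · anomaly zone · statistical consistency · concatenation.

## 1 Introduction

A common way to deal with gene duplication and loss (GDL) is to keep only the gene families that have one copy in each species. This filter does not guarantee orthology: after a duplication, different species may lose different copies, and the survivors need not follow the species tree. The phenomenon is called *hidden paralogy*.

Legried, Molloy, Warnow and Roch [10] showed that filtering is not needed for consistency. Under the GDL model of [1], two versions of ASTRAL [12] are statistically consistent on unfiltered families, because no unrooted four-leaf gene tree is anomalous. Quartet methods were then studied under a model that adds coalescence [6,11]. Legried [9] examined anomalous rooted gene trees on up to four species, with one copy sampled per species. Molloy and Warnow [13] proved the consistency of a Robinson-Foulds (RF) method, assuming that duplication and loss never create conflicting bipartitions.

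Less is known about the filter itself. The closest work is that of Smith and Hahn [16], who computed probabilities of hidden paralogy on three species and found it rare at moderate rates. Single-copy datasets were also simulated in [17]. These studies leave open what happens as the number of species grows, when the filter conditions on an increasingly unlikely event.

The proof in [10] suggests what to look at. It bounds the advantage of the correct quartet below by $1/I^2$, where $I$ is the number of copies in an ancestral species. Branch lengths do not appear in this bound. We therefore ask: *does observing one copy in every present-day species push the ancestral copy numbers toward one, or away from it?*

In this paper, we show that the answer changes abruptly when the probability of losing a gene crosses $1/2$. Up to that value, every branch has support bounded below by an absolute constant, so $O(\log n)$ single-copy gene trees suffice for $n$ species (Section 3.2). If also no duplication rate exceeds the corresponding loss rate, there is no anomaly zone for any number of species (Section 3.3). Both facts contrast with the multispecies coalescent, where short branches create anomalies [4] and increase the data requirement [15]. Above $1/2$, the filter can select almost exclusively for hidden paralogs (Section 3.4). We then show that concatenation can fail on either side of the threshold (Section 3.5), and end with limitations and open questions (Section 4).

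## 2 Species tree estimation from single-copy families

A gene family is *single-copy* if it has exactly one copy in each of the $n\ge4$ species. The input consists of the true unrooted trees of $k$ independent single-copy families. A method is *statistically consistent* if, almost surely, it returns the unrooted species tree for all large $k$. We consider the following methods.

- The *democratic vote* returns the most frequent gene tree.
- The *majority-rule consensus* keeps the bipartitions found in more than half of the gene trees.
- The *greedy consensus* scans bipartitions by decreasing frequency and keeps each one that is compatible with those already kept. It is the final step of STAG [5].
- The *RF median* is a binary tree minimizing the total RF distance to the gene trees. This is the MulRF criterion [2] on single-copy input.
- *Exact ASTRAL* maximizes the number of quartets shared with the gene trees.

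We also consider *concatenation*, whose input is sequences. A fixed number of sites evolves along each dated gene tree under the Jukes-Cantor model with substitution rate $\theta$. One topology and one set of branch lengths are then fitted to all sites by maximum likelihood.

## 3 Theoretical results

### 3.1 Model and preliminaries

The species tree $T$ is rooted and binary. Each edge $e$ has a length $\eta_e>0$, a duplication rate $\lambda_e>0$ and a loss rate $\mu_e>0$. A family starts with one copy at the root. Copies duplicate and are lost independently, and at a speciation each copy sends one descendant into each child edge.

Let $N_v$ be the number of copies arriving at vertex $v$. We write $\mathbf P^*$ for probability conditional on the family being single-copy. The model is *non-expanding* if $\lambda_e\le\mu_e$ on every edge.

**Generating functions.** Along any downward path, the number of descendants of one copy has a generating function of the form [8]

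$$f(z)=\alpha+\frac{(1-\alpha)(1-\beta)z}{1-\beta z},\qquad 0<\alpha,\beta<1. \tag{1}$$

Its mean is $m=(1-\alpha)/(1-\beta)=\exp\sum_e(\lambda_e-\mu_e)\eta_e$, the sum being over the path. In terms of the odds $\omega(z)=z/(1-z)$, equation (1) reads $1+\omega(f(z))=(1+\omega(z)+\omega(\beta))/m$. Hence, in a non-expanding model,

$$\omega(f(z))\ge\omega(z)+\omega(\beta). \tag{2}$$

**The loss probability.** For a vertex $v$, let $p_v$ be the maximum, over leaves $X$ below $v$, of the probability that one copy at $v$ has no descendant in $X$. Set $p_v=0$ at leaves, and define

$$p=\max_v p_v .$$

If the edge $(u,v)$ has generating function $f$, then $f(p_v)\le p_u$. In a non-expanding model, (2) shows that $p$ is attained at the root. The condition $p\le1/2$ then says that *each species retains, in expectation, at least half of the ancestral families*.

For constant rates $\lambda,\mu$, let $\alpha(t)$ be the value of $\alpha$ on a path of length $t$. It is continuous and strictly increasing, and a tree of height $H$ has $p=\alpha(H)$. If $\lambda=\mu$, then $\alpha(H)=\lambda H/(1+\lambda H)$, so $p\le 1/2$ means $\lambda H\le1$.

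**Symmetry.** Let $\mathcal N$ record the number of copies at every point of $T$. Given $\mathcal N$, each duplication or loss affects an independently and uniformly chosen copy. This allows the argument of [10] to be run conditionally on $\mathcal N$. A similar conditioning, on four leaf counts, is used in [6].

**Proposition 1 (Quartets).** *Suppose that $T$ restricted to $A,B,C,D$ is $((A,B),(C,D))$ or $(((A,B),C),D)$, and let $R$ be the most recent common ancestor of $A,B,C$. On the event that all four species have a copy, choose copies $a,b,c,d$ from them independently and uniformly. Then*

$$\mathbf P[ab|cd\mid\mathcal N]-\mathbf P[ac|bd\mid\mathcal N]\ge 1/N_R^2,$$

*and likewise with $ad|bc$ in place of $ac|bd$.*

The proof is in the appendix. By averaging, the correct quartet remains the most probable after any filter based on copy numbers that lets the four species occur together. In particular, exact ASTRAL is consistent on single-copy families for all parameter values.

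### 3.2 Below the threshold: every branch is supported

We first give the idea. If an ancestor has $I$ copies, a descendant species ends up with exactly one with probability proportional to $I\alpha^{I-1}$. This is nonincreasing in $I$ exactly when $\alpha\le1/2$. In that range, a single-copy species is never evidence for extra ancestral copies. Total positivity carries this statement through an arbitrary tree.

**Theorem 1 (Branch support).** *Suppose that $p\le1/2$. For every internal vertex $v$,*

$$\mathbf P^*[N_v=1]\ge 27/80 .$$

*If the model is also non-expanding, then $\mathbf P^*[N_v=1]>0.84$. The same bounds hold for the probability that a single-copy gene tree contains any given bipartition of $T$.*

*Proof.* For nonnegative functions on $\{1,2,\dots\}$, write $g\preceq h$ if $g(J')h(J)\le g(J)h(J')$ whenever $J<J'$. For positive $h$, this says that $g/h$ is nonincreasing. The relation is preserved when $g$ is multiplied by a nonnegative nonincreasing function.

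Let $P$ be the transition matrix of the copy number along an edge, restricted to positive states. By a theorem of Karlin and McGregor [7], its $2\times2$ minors are nonnegative. For $I<I'$,

$$
\begin{aligned}
&Pg(I)\,Ph(I')-Pg(I')\,Ph(I)\\
&\quad=\sum_{J<J'}\big[P(I,J)P(I',J')-P(I,J')P(I',J)\big]\big[g(J)h(J')-g(J')h(J)\big].
\end{aligned}
$$

So $g\preceq h$ implies $Pg\preceq Ph$ and, by transposition, $gP\preceq hP$.

Put $\psi_z(I)=Iz^{I-1}$. Then $\psi_z\preceq\psi_{z'}$ for $z\le z'$, and $\psi_z$ is nonincreasing for $z\le1/2$. Differentiating the generating function $f(z)^I$ gives

$$P\psi_z=f'(z)\,\psi_{f(z)}. \tag{3}$$

Let $L_v(I)$ be the probability that every leaf below $v$ has one copy, given $N_v=I$. For a non-root vertex $c$, let $P_c$ be the matrix of the edge above $c$, and put $G_c=P_cL_c$. If $v$ has children $c,c'$, then $L_v=G_cG_{c'}$.

**Lemma 1.** *If $c$ is a child of $v$, then $G_c\preceq\psi_{p_v}$. In particular, $G_c$ is nonincreasing.*

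*Proof.* We use induction from the leaves. If $c$ is a leaf, then $L_c=\psi_0$, and (3) gives the claim. Otherwise, let $d,d'$ be the children of $c$. By induction, $G_d\preceq\psi_{p_c}$ and $G_{d'}$ is nonincreasing, so $L_c\preceq\psi_{p_c}$. Applying $P_c$ and (3) gives $G_c\preceq\psi_{f(p_c)}\preceq\psi_{p_v}$. The last assertion holds because $p_v\le1/2$. □

Next, let $U_v(I)$ be the probability that $N_v=I$ and every leaf *not* below $v$ has one copy. Let $\pi_v(I)=\mathbf P[N_v=I]$. These functions agree at the root. If $U_v\preceq\pi_v$ and $v$ has children $c,c'$, then Lemma 1 gives

$$U_c=(U_vG_{c'})P_c\preceq\pi_vP_c=\pi_c .$$

Thus $U_v\preceq\pi_v$ at every vertex.

The theorem is trivial at the root, so fix another internal vertex $v$. By (1), $\pi_v(I)$ is proportional to $\beta^{I-1}$, where $\beta$ belongs to the path from the root to $v$. By Lemma 1, $L_v\preceq\psi_{p_v}^2$. Since $\mathbf P^*[N_v=I]$ is proportional to $U_v(I)L_v(I)$,

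$$\frac{\mathbf P^*[N_v=I]}{\mathbf P^*[N_v=1]}\le I^2y^{I-1},\qquad y=\beta p_v^2 .$$

Summing over $I\ge1$ yields

$$\mathbf P^*[N_v=1]\ge\frac{(1-y)^3}{1+y}. \tag{4}$$

As $y\le1/4$, the right side is at least $27/80$. In a non-expanding model, (2) gives $\omega(\beta)+\omega(p_v)\le\omega(p)\le1$, and we can say more.

**Lemma 2.** *If $\beta,z\in[0,1)$ and $\omega(\beta)+\omega(z)\le1$, then $\beta z^2\le1/24$.*

*Proof.* With $x=\omega(z)\in[0,1]$, we have $\beta z^2\le x^2(1-x)/[(2-x)(1+x)^2]$. Moreover,

$$(2-x)(1+x)^2-24x^2(1-x)=\frac{(8x-5)^2(92x+19)+37-12x}{256}>0.\qquad\square$$

With $y\le1/24$, the right side of (4) is at least $12167/14400>0.84$. Finally, if $N_v=1$, the species below $v$ form a clade of the gene tree. □

**Corollary 1 (Number of gene trees).** *Suppose that $p\le1/2$, and let $0<\varepsilon<1$. Exact ASTRAL returns the unrooted species tree with probability at least $1-\varepsilon$ from $k\ge18\log(n^4/\varepsilon)$ single-copy gene trees. If the model is also non-expanding, the majority-rule consensus, the greedy consensus and the RF median are consistent, and achieve this guarantee with $k\ge5\log(n/\varepsilon)$.*

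*Proof.* By Proposition 1 and Theorem 1, each correct quartet exceeds each alternative in probability by at least $27/80$. By Hoeffding's inequality, a given comparison fails with probability at most $\exp(-k(27/80)^2/2)$. There are fewer than $n^4$ comparisons.

In the non-expanding case, a given bipartition of $T$ has frequency at most $1/2$ with probability at most $\exp(-2k(0.34)^2)$. If all $n-3$ nontrivial bipartitions of $T$ have frequency above $1/2$, every bipartition outside $T$ has frequency below $1/2$. All three methods then return $T$. □

### 3.3 Below the threshold: no anomaly zone

On a large tree, high support for each branch does not by itself identify the most probable gene tree. To do that, we replace the sums over gene trees in the preceding proof by maxima.

**Theorem 2 (No anomaly zone).** *Suppose that the model is non-expanding and $p\le1/2$. Then, for any number of species, the species tree topology is more than three times as probable under $\mathbf P^*$ as any other gene tree topology. This holds for rooted and for unrooted topologies.*

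*Proof.* Since there is one copy at the root, every single-copy gene tree has the root bipartition of $T$. Its unrooted topology thus determines its rooted topology, and it suffices to treat rooted trees.

Let $t$ be a rooted binary topology on a possibly empty subset of the species below $v$. Let $w_v(t)$ be the probability that one copy at $v$ leaves one descendant in each species of $t$, none in the others, and that these descendants have topology $t$. Define $\tilde w_v(t)$ in the same way for one copy entering the edge above $v$. Call $t$ *full* if it contains all species below $v$. Let $M_v$ and $\tilde M_v$ be the maxima of $w_v$ and $\tilde w_v$ over full trees.

If $v$ has children $c,c'$ and $w_v(t)>0$, then

$$w_v(t)=\tilde w_c(t|_c)\,\tilde w_{c'}(t|_{c'}), \tag{5}$$

where $t|_c$ is the restriction to the species below $c$. Also $M_v=\tilde M_c\tilde M_{c'}$.

**Crossing an edge.** Fix a non-root internal vertex $v$, and let $f,\alpha,\beta$ belong to the edge above it. Put

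$$q=w_v(\emptyset),\qquad z=p_v^2,\qquad y=\beta z,\qquad b=\frac{\beta}{1-\beta q},\qquad\kappa=\frac{1-y}{1-3y}.$$

By (5), $q\le z$. By (2), $\omega(\beta)+\omega(p_v)\le1$, so Lemma 2 gives $y\le1/24$. It follows that

$$\sum_{j\ge1}(2bz)^{j-1}\le\kappa,\qquad \kappa-1\le\tfrac{16}{7}\beta p_v^2 . \tag{6}$$

A *$j$-cut* of a nonempty tree $t$ is a set of $j$ disjoint pendant subtrees that cover its leaves. Collapsing them leaves a rooted tree on $j$ leaves, the *top* of the cut. We decompose according to the copies at $v$ that have surviving descendants, as in the likelihood computations of [1]:

$$\tilde w_v(t)=\sum_{j\ge1}f^{(j)}(q)\sum_{j\text{-cuts }\{t_1,\dots,t_j\}}Y(\text{top})\prod_{i=1}^jw_v(t_i).$$

Here $f^{(j)}(q)=j!\,f'(q)b^{j-1}$ accounts for choosing an ordered list of $j$ copies and losing the rest. The factor $Y$ is the probability that $j$ distinct, uniformly chosen copies have the given topology.

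By symmetry, the $j!(j-1)!/2^{j-1}$ ranked labeled histories of those copies are equally likely. A $j$-cut with a ranking of its top is obtained by $j-1$ successive splittings from the root of $t$, and the $i$-th splitting has at most $i$ choices. The sum of $Y$ over all $j$-cuts is therefore at most $2^{j-1}/j!$. Taking empty maxima to be zero, we obtain

$$f'(q)\,w_v(t)\le\tilde w_v(t)\le f'(q)\sum_{j\ge1}(2b)^{j-1}\max_{j\text{-cuts}}\prod_iw_v(t_i). \tag{7}$$

In particular, $\tilde M_v\ge f'(q)M_v$.

An *$r$-forest* at $v$ is a list of $r$ trees, some possibly empty, whose leaf sets partition the species below $v$.

**Lemma 3.** *Every $r$-forest $(t_1,\dots,t_r)$ at $v$ satisfies:*

1. *$\prod_iw_v(t_i)\le p_v^{2(r-1)}M_v$, if $v$ is internal;*
2. *$\prod_i\tilde w_v(t_i)\le f(p_v)^{r-1}\tilde M_v$, if $v$ is not the root and $f$ belongs to the edge above $v$.*

*Proof.* At a leaf, exactly $r-1$ of the trees are empty, and part 2 is an equality. Part 2 at both children of $v$ gives part 1 at $v$, by (5). It remains to deduce part 2 from part 1 at a non-root internal vertex. The case $r=1$ is trivial, so let $r\ge2$.

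Suppose that $s\ge1$ of the trees are nonempty. Apply (7) to each and expand the product. Cuts of sizes $j_1,\dots,j_s$ together form a forest at $v$, whose weight is at most $z^{j_1+\dots+j_s-1}M_v$ by part 1. By (6),

$$
\prod_i\tilde w_v(t_i)\le f(q)^{r-s}f'(q)^s\kappa^sz^{s-1}M_v
\le\max\{\kappa f(z),\ \kappa^2zf'(z)\}^{r-1}\tilde M_v .
$$

The second step uses $q\le z$, $f'(q)M_v\le\tilde M_v$ and $\kappa\le\kappa^{r-1}$. We check that both terms of the maximum are at most $f(p_v)$. For the second term,

$$\kappa^2zf'(z)=\frac{f'(0)p_v^2}{(1-3y)^2}\le\frac{64}{49}f'(0)p_v^2\le f'(0)p_v\le f(p_v).$$

For the first, note that $\omega(\beta)\omega(p_v)\le1/4$, that is, $(1-\beta)(1-p_v)\ge4\beta p_v$. Since $\alpha\le f(z)\le1/2$, convexity and (6) give

$$f(p_v)-f(z)\ge(1-\alpha)(1-\beta)p_v(1-p_v)\ge2\beta p_v^2\ge(\kappa-1)f(z).\qquad\square$$

**The cost of missing a clade.** Fix a non-root internal vertex $v_0$, with successive ancestors $v_1,\dots,v_d$ ending at the root. Let $\gamma_i$ be the maximum of $w_{v_i}(t)/M_{v_i}$ over full trees in which the species below $v_0$ do not form a clade. Thus $\gamma_0=0$.

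Let $\beta_i,\kappa_i$ belong to the edge above $v_i$. For such a tree at $v_i$, bound the term $j=1$ of (7) using $\gamma_i$, and the other terms using Lemma 3. This gives $\tilde w_{v_i}(t)\le(\gamma_i+\kappa_i-1)\tilde M_{v_i}$. By (5) and (6),

$$\gamma_{i+1}\le\gamma_i+\tfrac{16}{7}\beta_ip_{v_i}^2 .$$

Put $x_i=\omega(p_{v_i})\in[0,1]$. By (2), $\beta_i\le\omega(\beta_i)\le x_{i+1}-x_i$. Hence

$$\gamma_d\le\frac{16}{7}\sum_{i<d}(x_{i+1}-x_i)\Big(\frac{x_i}{1+x_i}\Big)^2\le\frac{16}{7}\int_0^1\Big(\frac{x}{1+x}\Big)^2dx=\frac{16}{7}\Big(\frac32-2\log2\Big)<\frac13 .$$

Every rooted topology other than $T$ misses a clade of $T$. Its probability is therefore less than a third of the maximum, which must be attained at $T$. □

### 3.4 Above the threshold: the filter selects hidden paralogs

When $\alpha>1/2$, each single-copy species is slight evidence for more than one ancestral copy. In a rapid radiation, this evidence multiplies across species.

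**Theorem 3 (Sharpness).** *Fix constant rates $\lambda,\mu>0$ and a height $H$.*

1. *If $\alpha(H)>1/2$, then for every $\varepsilon>0$ there is an ultrametric species tree of height $H$ with the following two properties. A single-copy gene tree contains, in expectation, less than a fraction $\varepsilon$ of its nontrivial bipartitions. Yet an unfiltered family has, with probability above $1-\varepsilon$, no duplication outside terminal edges, so that every choice of one copy per represented species agrees with the species tree.*
2. *If $\alpha(H)>2/3$, there is an ultrametric species tree of height $H$ on which the greedy consensus and the RF median of single-copy gene trees are inconsistent.*

*Proof.* Fix $0<h<H$. Let $T_{K,\delta}$ have an outgroup attached at the root, at height $H$, and a caterpillar ingroup on species $1,\dots,K$. For $2\le j\le K$, the clade $C_j=\{1,\dots,j\}$ has its ancestor at height $h+(j-2)\delta$. The edge from the root to the ingroup is the *stem*.

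The process also makes sense at $\delta=0$, with no events on edges of length zero. For fixed $K$ and $h$, the processes at $\delta$ and at $0$ can be coupled so that, with probability $1-O(\delta)$, they have the same events at times differing by $O(\delta)$. The filter has positive probability at $\delta=0$. Thus topology probabilities and expected branch lengths under $\mathbf P^*$ are continuous there, and it suffices to prove strict inequalities at $\delta=0$.

Let $I$ be the number of copies at the bottom of the stem, and write $\alpha=\alpha(h)$. Given $I$, the ingroup species evolve independently. The filter therefore reweights the history of the stem in proportion to

$$\big(I\alpha^{I-1}\big)^K . \tag{8}$$

Given this history, each ingroup species inherits its gene from an independent uniform choice among the $I$ copies. Call that copy its *color*. The gene tree on one color class is the restriction of the species tree. Every ingroup clade of the gene tree lies within a color class or is a union of color classes.

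If $1/(1-\alpha)$ is not an integer, $I\alpha^{I-1}$ has the unique maximizer $I_*=\lfloor1/(1-\alpha)\rfloor$. By (8), $\mathbf P^*[I=I_*]\to1$ as $K\to\infty$.

For part 1, choose $h$ so that $\alpha>1/2$, $1/(1-\alpha)$ is not an integer, and $\lambda(H-h)<\varepsilon$. The last condition gives the claim about unfiltered families. The first gives $I_*\ge2$. For $2\le j<K$, the set $C_j$ can be a clade only if it has a single color or avoids the color of species $j+1$. Given $I=I_*$, this has probability at most

$$I_*^{1-j}+(1-1/I_*)^j .$$

These bounds sum to at most $1+I_*$. The expected fraction of the $K-2$ nontrivial bipartitions that appear is thus at most $\mathbf P^*[I\ne I_*]+(1+I_*)/(K-2)$, which tends to zero.

For part 2, choose $h$ with $2/3<\alpha<3/4$, so that $I_*=3$. As $K\to\infty$, the probability that a fixed nonempty set is a union of color classes tends to zero. Hence

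$$\mathbf P^*[\{1,2,3\}\text{ is a clade}]\to\frac19,\qquad
\mathbf P^*[\{3,4\}\text{ is a clade}]\to\frac13\Big(\frac23\Big)^2=\frac4{27}.$$

Fix $K$ for which the second probability is the larger. Among the clades of the species tree, $\{3,4\}$ conflicts only with $\{1,2,3\}$. Almost surely, for large $k$, the greedy consensus examines $\{3,4\}$ first and so cannot return the species tree. (The same mechanism operates under the coalescent [3].) Replacing $\{1,2,3\}$ by $\{3,4\}$ also strictly lowers the total RF distance. □

Together with Corollary 1, this gives an exact criterion.

**Corollary 2.** *For constant rates $0<\lambda\le\mu$, the majority-rule consensus of single-copy gene trees is consistent on every species tree of height $H$ if and only if $\alpha(H)\le1/2$. For $\lambda=\mu$, the condition is $\lambda H\le1$.*

### 3.5 Concatenation can fail at all rates

A short species tree edge can appear in nearly every gene tree while carrying almost no substitutions. Rare hidden paralogs can then supply most of the informative sites.

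**Theorem 4 (Inconsistency: concatenation).** *For all constant rates $\lambda,\mu>0$, every $H>0$ and every $\varepsilon>0$, there is an ultrametric five-species tree of height $H$ such that a single-copy gene tree has the species tree topology with probability above $1-\varepsilon$, but concatenation of single-copy genes is inconsistent for all sufficiently small $\theta>0$.*

*Proof.* For a bipartition $\sigma$, let $\ell(\sigma)$ be the expected length under $\mathbf P^*$ of the unrooted gene tree branch inducing $\sigma$, counted as zero if there is none. For a topology $t$, put

$$c(t)=\sum_\sigma\ell(\sigma)\,\mathrm{pars}_t(\sigma),$$

where $\mathrm{pars}_t$ is the parsimony score on $t$. The following reduction is the one used by Roch and Steel [14] for the coalescent. The appendix proves it in the form needed here.

**Lemma 4.** *If $c(t')<c(t)$, then for all sufficiently small $\theta>0$, almost surely $t'$ has a higher maximized likelihood than $t$ for all large $k$.*

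Take $T=T_{4,\delta}$, and obtain $T'$ by replacing the clade $\{1,2,3\}$ with $\{3,4\}$. On five leaves, a bipartition has parsimony score one if it is displayed and two otherwise. Naming bipartitions by the side without the outgroup,

$$c(T)-c(T')=\ell(\{3,4\})-\ell(\{1,2,3\}).$$

By continuity, we may again work at $\delta=0$. Let the stem length $s=H-h$ tend to zero.

Both lengths come entirely from the stem. Consider a stem lineage whose descendants form a fraction $x$ of the $I$ copies. It is ancestral to exactly the ingroup set $C$ with probability $x^{|C|}(1-x)^{4-|C|}$. Per unit time, it therefore contributes

$$\varphi(x)=x^2(1-x)^2-x^3(1-x)=x^2(1-x)(1-2x)$$

to the difference. Since $\varphi$ vanishes at $0$, $1/2$ and $1$, histories with $I\le2$ contribute nothing.

The weights (8) are bounded, and their normalizing constant is $1+O(s)$. Histories with three or more events have probability $O(s^3)$. Each contributes at most $s$ in absolute value, because $|\varphi(x)|\le x$ and the fractions at any time sum to one.

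The remaining histories consist of two duplications, at times $0<t_1<t_2<s$, with density $2\lambda^2(1+O(s))$ before filtering. Between these times the total rate is $\varphi(1/3)+\varphi(2/3)=-2/81$. Afterwards it is $3\varphi(1/3)=6/81$. Therefore

$$
\begin{aligned}
c(T)-c(T')&=2\lambda^2(3\alpha^2)^4\iint_{0<t_1<t_2<s}\frac{6(s-t_2)-2(t_2-t_1)}{81}\,dt_1\,dt_2+O(s^4)\\
&=\tfrac43\lambda^2\alpha^8s^3+O(s^4).
\end{aligned}
$$

This is positive for small $s$, since $\alpha\to\alpha(H)>0$. Also $\mathbf P^*[I=1]=1-O(s)$, and when $I=1$ the gene tree has topology $T$. Choose $s$ small, then $\delta>0$ small, and apply Lemma 4. □

## 4 Discussion and Conclusion

The worst-case behavior of the single-copy filter is discontinuous. With equal constant rates and $\lambda H\le1$, every branch of every species tree occurs in more than 84% of single-copy gene trees. For any $\lambda H>1$, the average support can be arbitrarily close to zero. In those examples the filter itself produces the discordance, which adds to the case made in [10,17] for keeping multi-copy families.

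The simulation parameters of [10] give $\lambda H\approx0.18$, $0.36$ and $0.90$, all below the threshold. For equal rates with $\lambda H\le1$, (2) gives $y\le\frac4{27}(\lambda H)^3$, so (4) bounds the probability of missing a given branch by $\frac{16}{27}(\lambda H)^3$. Combined with Theorem 1, this guarantees supports of at least 99.6%, 97% and 84% for single-copy families in the pure GDL model at those settings. Theorems 1 and 2 also allow rates to vary among families, provided each family satisfies the hypotheses, since their inequalities are preserved under mixing.

Our results have several limitations. The sample sizes count retained families, and the fraction retained can be exponentially small in $n$, as it is in Theorem 3. The negative results use very short internal edges and do not indicate how often such failures occur in real data. Gene tree estimation error and incomplete lineage sorting would both restore a dependence on short branches.

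We have proved sharpness for branch support and, when $\lambda\le\mu$, for the majority-rule consensus. For the greedy consensus and the RF median with constant $\lambda\le\mu$, we only locate the threshold between $1/2$ and $2/3$. Determining it is open, as is the largest range in which the species tree remains the most probable single-copy gene tree.

## A Additional proofs

### A.1 Proof of Proposition 1

Condition on $\mathcal N$ and on the genealogy outside the subtree below $R$. In the caterpillar case, condition also on $d$. Put $I=N_R$, and let $i_a,i_b,i_c$ (and $i_d$ in the balanced case) be the ancestors at $R$ of the chosen copies. The two sides of $R$ are independent. On each side, the law of the ancestors is invariant under permutations of the $I$ copies.

Given also the genealogy down to the common ancestor of $A$ and $B$, the variables $i_a,i_b$ are independent and identically distributed. So they coincide with probability at least $1/I$, as in [10, Lemma 1]. By permutation invariance, the law of $(i_a,i_b)$ is then a mixture of two components: one uniform value repeated twice, and two independent uniform values. The same holds for $(i_c,i_d)$ in the balanced case.

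If either pair uses the first component, the quartet is $ab|cd$. Otherwise all the ancestors are independent and uniform. If three of them coincide, which has probability at least $1/I^2$, the bifurcation at $R$ makes the quartet $ab|cd$. If no three coincide, exchanging $i_b$ and $i_c$ preserves probability and exchanges the outcomes $ab|cd$ and $ac|bd$. The difference is thus at least $1/I^2$ in every component. Exchanging the names of $A$ and $B$ gives the other inequality. □

### A.2 Proof of Lemma 4

Parametrize the fitted model on $t$ by edge substitution probabilities $r_e\in[0,3/4]$. Let $P_{t,r}(\chi)$ be the probability of site pattern $\chi$. For pattern frequencies $\nu$, maximum likelihood chooses $t$ to minimize

$$\Lambda_t(\nu)=\inf_r\sum_\chi\nu(\chi)\big[-\log(4P_{t,r}(\chi))\big].$$

Every bracket is nonnegative, since the state at a leaf is uniform.

Let $\nu_\theta$ be the true pattern distribution. Single-copy gene trees have bounded total length. Hence the two-state patterns inducing $\sigma$ have total probability $\theta\ell(\sigma)+O(\theta^2)$, and patterns with more states have probability $O(\theta^2)$. We claim that, as $\theta\to0$,

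$$\Lambda_t(\nu_\theta)=(c(t)+o(1))\,\theta\log(1/\theta). \tag{9}$$

For the upper bound, set every $r_e=\theta$. The bracket is then $O(\theta)$ for constant patterns, and at most $\mathrm{pars}_t(\chi)\log(1/\theta)+O(1)$ for the others.

For the lower bound, it suffices to consider $r$ whose objective is $O(\theta\log(1/\theta))$. Let $\bar r=\max_er_e$. Two leaves separated by an edge attaining $\bar r$ differ with probability at least $\bar r$. So the bracket of a constant pattern is at least $\bar r$, which forces $\bar r=O(\theta\log(1/\theta))$. Every assignment of internal states extending $\chi$ has at least $\mathrm{pars}_t(\chi)$ changes, so $P_{t,r}(\chi)=O(\bar r^{\,\mathrm{pars}_t(\chi)})$. The bracket of a nonconstant pattern is therefore at least $(\mathrm{pars}_t(\chi)-o(1))\log(1/\theta)$. This proves (9).

By (9), $\Lambda_{t'}(\nu_\theta)<\Lambda_t(\nu_\theta)$ for all sufficiently small $\theta>0$. Each $\Lambda_t$ is finite and concave on the simplex, and so is continuous at the interior point $\nu_\theta$. The empirical pattern frequencies converge almost surely to $\nu_\theta$, by the law of large numbers over genes. The strict inequality thus holds for them for all large $k$. □
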